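\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\e}{\mathrm{e}}
\allowdisplaybreaks

\title{On the Sharp Dimension-Free Tracking Error of the Oja Flow\\ under a Resolvent Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely Oja's principal component flow with parameter $\varepsilon$ follows the $r$-dimensional dominant subspace of a bounded real $n\times n$ matrix $A(t)$.
We assume that a line $\re z=\mu(t)$ separates the $r$ dominant eigenvalues from the others, that the resolvent is bounded by $1/\rho$ on this line, and that $A-\mu I$ is $L$-Lipschitz.
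Put $\theta=\varepsilon L/\rho^2$ and $m=\min\{r,n-r\}$, and let $\theta\le1/8$.
The solution started in the dominant subspace then stays within $(1+24\theta)m\theta$ of it for all time, whatever the norm and the Jordan structure of $A(t)$, and almost every other solution approaches this one exponentially as a subspace.
Under the constraint $\|A-\mu I\|\le M$, the worst-case error is $\min\{1,m\theta,M\theta/\rho\}$ up to absolute constants.
Without this constraint, its leading coefficient as $\theta\to0$ lies between $m-2$ and $m$.
\end{abstract}

\section{Introduction}

A Kalman--Bucy filter for a system with $n$ states propagates an $n\times n$ Riccati equation, which is too expensive when $n$ is large.
Low-rank filters keep only an $r\times r$ equation on a moving subspace, and this subspace is supplied by Oja's principal component flow (the Oja flow) or by the closely related continuous QR algorithm \cite{BS,TO24,Tran}.
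When the coefficient matrix varies in time, the computed subspace lags behind its dominant invariant subspace.
The lag can be reduced by decreasing a parameter $\varepsilon$, but the flow then becomes stiff.
One would like to know the largest $\varepsilon$ that guarantees a given accuracy, and the guarantee should not deteriorate with $n$.

Ohki \cite{Ohki} recently studied this problem for diagonalizable matrices whose eigenvectors move rigidly, and left the extension beyond this class open.
That the lag is $O(\varepsilon)$ for smooth matrices with a spectral gap also follows from the classical theory of slowly varying systems \cite{Coppel,Chang,NR,Joye}.
In these results, however, the constants depend on the conditioning of an eigenbasis or on transient bounds for the frozen systems.
Both can be enormous for large non-normal matrices.

We measure the gap by a resolvent bound $1/\rho$ on a separating vertical line, and the speed by the Lipschitz constant $L$ of the matrix relative to this line.
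We make two contributions, both for $\theta:=\varepsilon L/\rho^2\le1/8$ and a solution started in the dominant subspace.
First, we show that the tracking error is at most
\[
 (1+24\theta)\,\min\{r,n-r\}\,\frac{\varepsilon L}{\rho^2}
\]
at all times (Theorem~\ref{thm:main}).
No other feature of the matrix enters, not even its norm.
Second, we show that this is sharp (Theorem~\ref{thm:lower}).
As $\theta\to0$, the coefficient $\min\{r,n-r\}$ is optimal up to an additive $2$.
If a norm bound $M$ is also imposed, the growth with the rank saturates at order $M/\rho$, and we find the worst-case error up to absolute constants in all parameters at once.

Section~2 reviews earlier results.
Section~3 treats a rotating $2\times2$ matrix and then proves the tracking theorem.
Section~4 constructs the worst-case examples, and Section~5 concludes.
An auxiliary dichotomy estimate is proved in the Appendix.

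\paragraph{Notation:}
Throughout, $1\le r<n$ and $m:=\min\{r,n-r\}$.
We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_2$ for the $L^2$ norm, $H^1$ for the Sobolev space $H^1(\R;\C^n)$, and $e_j$ for the coordinate vectors.
Transpose and conjugate transpose are denoted by $\top$ and $\dagger$.
Let $\St(r,n):=\{U\in\R^{n\times r}\mid U^\top U=I\}$, and let $[U]$ be the column space of $U$.
For subspaces $E,E'\subset\R^n$ of equal dimension, $d(E,E')$ is the norm of the difference of their orthogonal projectors.
We use the standard identities
\begin{equation}\label{eq:dist}
 d(E,E')=d(E^\perp,E'^\perp)=\max\{z^\top v\mid z\in E^\perp,\ v\in E',\ \|z\|=\|v\|=1\}.
\end{equation}
Eigenvalues are ordered by decreasing real part.
If $\re\lambda_r(A)>\re\lambda_{r+1}(A)$, the dominant subspace $\E_r(A)$ is the real invariant subspace belonging to $\lambda_1,\dots,\lambda_r$.
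Finally,
\[
 \gap(F):=\inf_{\omega\in\R}\sigma_{\min}(i\omega I-F),
\]
where $\sigma_{\min}$ is the smallest singular value.
Note that $\gap(-F^\dagger)=\gap(F)$ and $|\gap(F)-\gap(F')|\le\|F-F'\|$.

\section{Previous Works}

For a bounded measurable $A:[t_0,\infty)\to\R^{n\times n}$ and $\varepsilon>0$, the Oja flow is
\begin{equation}\label{eq:oja}
 \varepsilon\dot U(t)=(I-U(t)U(t)^\top)A(t)U(t),\qquad U(t_0)\in\St(r,n).
\end{equation}
Its solution stays on $\St(r,n)$ and does not change when a scalar multiple of $I$ is added to $A(t)$.
Since $\varepsilon\dot U=AU-U(U^\top AU)$, the subspace $[U(t)]$ is the image of $[U(t_0)]$ under the linear system $\varepsilon\dot x=A(t)x$.
For constant $A$ with a spectral gap, $[U(t)]$ converges exponentially to $\E_r(A)$ from almost every initial value; see \cite{TO25} and the references there.

For time-varying matrices, \cite[Theorem~3]{Ohki} assumes that $A(t)=\Psi(t)\Lambda(t)\Psi(t)^{-1}$, where $\Lambda$ is diagonal and continuous with $\re(\lambda_r-\lambda_{r+1})\ge c_1>0$, and where $\Psi$, $\Psi^{-1}$ and their derivatives are continuous and bounded.
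It also assumes that $\Psi^\dagger\Psi$ is constant and that the orthonormal bases of $\E_r(A(t))$ form a constant set in the coordinates $\Psi(t)$.
The conclusion, obtained by linearization, is that for some $\varepsilon>0$ a solution starting near the dominant subspace remains near it.

The closest general results concern slowly varying linear systems.
A bounded matrix whose eigenvalues avoid a strip around the imaginary axis generates an exponential dichotomy if it varies slowly enough \cite[Lecture~6]{Coppel}.
Decoupling transformations \cite{Chang} and non-selfadjoint adiabatic theorems \cite{NR,Joye} compare the resulting subspaces with the frozen ones; a recent estimate for diagonalizable Hamiltonians with real spectrum is given in \cite{Aponso}.
Quantitative forms of such arguments usually start from a bound $K\e^{-\alpha s}$ on the frozen matrix exponentials.
The pair $(K,\alpha)$ cannot be controlled by the resolvent gap and the rank.
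For example, if $a\ge1$, then
\[
 G=\begin{bmatrix}a&0\\-a^2&a\end{bmatrix}\oplus[\,1\,]
\]
has $\gap(G)\ge1/2$, whereas $\|\e^{-sG}\|\le K\e^{-\alpha s}$ with $\alpha>0$ forces $K\ge a/\e$ and $\alpha\le1$.

Frozen-time frequency-domain conditions have long been used for stability and robustness under slow variation \cite{ZW,IM}, and the role of pseudospectra in non-Hermitian adiabatic evolution is stressed in \cite{JZ}.
Proposition~\ref{prop:dich} below is an explicit version of this circle of ideas.
For a single time-invariant system, bounds of the form ``order times a resolvent or $H^\infty$ constant'' are known from the Kreiss matrix theorem \cite{Spijker} and from Hankel singular values \cite{Glover,BD}, and we borrow the Hankel operator from this theory.
The new step is to write the tracking error as a pairing of two Hankel operators, one for the frozen system and one for the time-varying adjoint system.
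Only one of them needs to have small rank.
We know of no earlier tracking bound for general non-normal matrices that depends only on the rank and on $\varepsilon L/\rho^2$, nor of matching lower bounds.

\section{Main Results}

Let $\mu$ be a bounded measurable real function and put $B(t):=A(t)-\mu(t)I$.
The function $\mu$ is used only in the analysis.
We assume that there are $\rho,L,M>0$ such that, for all $t,s\ge t_0$:
\begin{itemize}
\item[(A1)] $B(t)$ has exactly $r$ eigenvalues in the open right half-plane, counted with multiplicity, $\gap(B(t))\ge\rho$, and $\|B(t)\|\le M$.
\item[(A2)] $\|B(t)-B(s)\|\le L|t-s|$.
\end{itemize}
For a normal matrix with $\mu$ at the middle of the spectral gap, $\gap(B)=\frac12\re(\lambda_r-\lambda_{r+1})$.
In general, $\gap(B)$ is the norm of the smallest complex perturbation that puts an eigenvalue of $A$ on the line $\re z=\mu$, and it can be much smaller than the spectral gap.

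Define
\begin{equation}\label{eq:scale}
 \theta:=\frac{\varepsilon L}{\rho^2},\qquad N:=\frac M\rho,\qquad
 F(\tau):=\frac1\rho\,B\Bigl(t_0+\frac{\varepsilon}{\rho}\max\{\tau,0\}\Bigr)\quad(\tau\in\R).
\end{equation}
Then $F$ is $\theta$-Lipschitz, $\|F(\tau)\|\le N$, and $\gap(F(\tau))\ge1$.
If $\Phi_F$ is the transition matrix of $\dot x=Fx$, then
\begin{equation}\label{eq:span}
 [U(t)]=\Phi_F(\tau,0)[U(t_0)],\qquad \tau=\rho(t-t_0)/\varepsilon .
\end{equation}

We first collect the facts about linear systems that we need.
For any bounded measurable $F:\R\to\C^{n\times n}$, put $D_Fx:=\dot x-Fx$.
For $\beta>0$, call $F$ \emph{$\beta$-regular} if
\[
 \|D_Fx\|_2\ge\beta\|x\|_2\quad\text{and}\quad\|D_{-F^\dagger}x\|_2\ge\beta\|x\|_2\qquad\text{for all }x\in H^1 .
\]
This property is symmetric in $F$ and $-F^\dagger$.
For real $F$, let $E^u_F(s)$ and $E^s_F(s)$ be the spaces of those $v\in\R^n$ for which $\Phi_F(\cdot,s)v$ is square integrable on $(-\infty,s)$ and on $(s,\infty)$, respectively.
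Both families are transported by $\Phi_F$.

\begin{prop}\label{prop:dich}
Let $F:\R\to\C^{n\times n}$ be measurable with $\|F(t)\|\le N$.
\begin{enumerate}
\item[(i)] If $F$ is $\ell$-Lipschitz and $\gap(F(t))\ge\gamma>\sqrt{2\ell}$ for all $t$, then $F$ is $(\gamma-\sqrt{2\ell})$-regular.
\item[(ii)] If $F$ is $\beta$-regular, then $D_F:H^1\to L^2$ is bijective. Moreover, $\|\e^{\varphi}D_Fx\|_2\ge(\beta-a)\|\e^\varphi x\|_2$ for every $x\in H^1$ and every real $a$-Lipschitz function $\varphi$ that is bounded above.
\item[(iii)] If $F$ is real and $\beta$-regular, then $\R^n=E^u_F(s)\oplus E^s_F(s)$ and $E^u_{-F^\top}(s)=E^u_F(s)^\perp$.
Let $P(s)$ be the projector onto $E^s_F(s)$ along $E^u_F(s)$.
Put $\Gamma(t,s):=\Phi_F(t,s)P(s)$ for $t\ge s$ and $\Gamma(t,s):=-\Phi_F(t,s)(I-P(s))$ for $t<s$.
Then, for every unit vector $v$,
\begin{equation}\label{eq:green}
 \bigl\|\e^{\beta|\cdot-s|/2}\,\Gamma(\cdot,s)v\bigr\|_2\le\frac{5\sqrt N}{\beta},\qquad
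 \|\Gamma(t,s)\|\le\frac{9N}{\beta}\,\e^{-\beta|t-s|/2}.
\end{equation}
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app}.
From now on, $U_*$ denotes a solution of \eqref{eq:oja} with $[U_*(t_0)]=\E_r(A(t_0))$, and
\[
 \Delta(t):=d\bigl([U_*(t)],\E_r(A(t))\bigr)
\]
is its tracking error.
The rotating matrix considered in \cite[Proposition~2]{Ohki} can be solved exactly, and it shows that $\theta$ is the relevant parameter.

\begin{prop}\label{prop:rot}
Let $(r,n)=(1,2)$, $t_0=0$, $\nu>0$, and
\[
 A(t)=\rho\begin{bmatrix}\cos2\nu t&\sin2\nu t\\ \sin2\nu t&-\cos2\nu t\end{bmatrix},
\]
so that (A1) and (A2) hold with $\mu=0$, $M=\rho$ and $L=2\rho\nu$.
If $\theta\le2$, then $\lim_{t\to\infty}\Delta(t)=\sin\bigl(\frac12\arcsin\frac\theta2\bigr)\ge\theta/4$.
If $\theta>2$, then every solution is orthogonal to $\E_1(A(t))$ at arbitrarily large times.
\end{prop}

\begin{proof}
The dominant eigenvector has angle $\nu t$.
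If $U(t)$ has angle $\nu t-\alpha(t)$, then \eqref{eq:oja} reads $(\varepsilon/\rho)\dot\alpha=\theta/2-\sin2\alpha$, and the distance to the dominant subspace is $|\sin\alpha|$.
For $\theta\le2$ and $\alpha(0)=0$, the angle $\alpha$ increases to $\alpha_\infty=\frac12\arcsin\frac\theta2$, and $\sin\alpha_\infty\ge\frac12\sin2\alpha_\infty=\theta/4$.
For $\theta>2$, every solution satisfies $\alpha(t)\to\infty$.
\end{proof}

The next theorem shows that an arbitrary non-normal matrix of any size is worse than this example by at most a factor proportional to the rank.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and let $\theta=\varepsilon L/\rho^2$.
\begin{enumerate}
\item[(a)] If $\theta\le1/8$, then for all $t\ge t_0$,
\begin{equation}\label{eq:main}
 \Delta(t)\le\frac{\varepsilon L}{\rho^2}\,\min\Bigl\{(1+24\theta)\,r,\ (1+24\theta)(n-r),\ \frac{25M}{\rho}\Bigr\}.
\end{equation}
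\item[(b)] Let $\theta<1/2$, $\beta:=1-\sqrt{2\theta}$ and $K:=9M/(\beta\rho)$.
For almost every $U(t_0)\in\St(r,n)$ there is $C<\infty$ such that
\[
 d\bigl([U(t)],[U_*(t)]\bigr)\le C\,\e^{-\beta\rho(t-t_0)/\varepsilon}\qquad(t\ge t_0).
\]
For every $U(t_0)$ with $d_0:=d([U(t_0)],\E_r(A(t_0)))\le1/(2K)$, this holds with $C=2K^2d_0$.
\end{enumerate}
\end{thm}

The proof uses two lemmas.
The first is an exact formula, so that no linearization is needed.

\begin{lemma}\label{lem:dual}
For $j=1,2$, let $F_j$ be real and $\beta_j$-regular with $\|F_j(t)\|\le N$, and suppose that $\dim E^u_{F_1}=\dim E^u_{F_2}=r$.
For each $\tau$ there are unit vectors $z\in E^u_{-F_1^\top}(\tau)$ and $v\in E^u_{F_2}(\tau)$ such that
\begin{equation}\label{eq:dual}
 d\bigl(E^u_{F_1}(\tau),E^u_{F_2}(\tau)\bigr)=\int_0^\infty y(s)^\top\bigl(F_2(\tau-s)-F_1(\tau-s)\bigr)h(s)\,ds,
\end{equation}
where $y(s):=\Phi_{-F_1^\top}(\tau-s,\tau)z$ and $h(s):=\Phi_{F_2}(\tau-s,\tau)v$.
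In particular,
\begin{equation}\label{eq:rough}
 d\bigl(E^u_{F_1}(\tau),E^u_{F_2}(\tau)\bigr)\le\frac{25N}{\beta_1\beta_2}\,\sup_t\|F_1(t)-F_2(t)\|.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:dist} and Proposition~\ref{prop:dich}(iii), the distance equals $z^\top v$ for some such $z$ and $v$.
The derivative of $y(s)^\top h(s)$ is the negative of the integrand in \eqref{eq:dual}, and $y$ and $h$ decay exponentially by \eqref{eq:green}.
This proves \eqref{eq:dual}.
The Cauchy--Schwarz inequality and the first bound in \eqref{eq:green} give \eqref{eq:rough}.
\end{proof}

The adjoint solution $y$ may have a large transient.
The second lemma says that its Fourier transform nevertheless obeys almost the same bound as the frozen resolvent.

\begin{lemma}\label{lem:freq}
Let $F$ be real, bounded and $\theta$-Lipschitz with $\theta\le1/8$, and let $\gap(F(t))\ge1$ for all $t$.
Let $z\in E^u_{-F^\top}(\tau)$ be a unit vector and $y(s):=\Phi_{-F^\top}(\tau-s,\tau)z$.
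Then
\[
 \Bigl\|\int_0^\infty\e^{-i\omega s}y(s)\,ds\Bigr\|\le1+24\theta\qquad\text{for all }\omega\in\R .
\]
\end{lemma}

\begin{proof}
We may take $\tau=0$.
Fix $\omega$, a unit vector $c\in\C^n$ and $\sigma>0$, and put $\chi(t):=\e^{-\sigma|t|}$ and $F_\omega:=F-i\omega I$.
Then $\|F_\omega(t)^{-1}\|\le1$, and $F_\omega$ is $\frac12$-regular by Proposition~\ref{prop:dich}(i).
Let $q\in H^1$ solve $\dot q=F_\omega q+\chi c$.
For $t<0$, the derivative of $\e^{i\omega t}y(-t)^\top q(t)$ is $\e^{i\omega t}\chi(t)y(-t)^\top c$.
Integration over $(-\infty,0)$ gives
\begin{equation}\label{eq:pair}
 \int_0^\infty\e^{-(\sigma+i\omega)s}y(s)^\top c\,ds=z^\top q(0).
\end{equation}

We estimate $q(0)$ in terms of the norm $\|f\|_*^2:=\frac14\int_\R\e^{-|t|/2}\|f(t)\|^2dt$, whose weight has total mass one.
The function $p:=\dot q=F_\omega q+\chi c$ belongs to $H^1$, and
\[
 q=F_\omega^{-1}(p-\chi c),\qquad D_{F_\omega}p=\dot Fq+\dot\chi c .
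\]
The first equation gives $\|q\|_*\le1+\|p\|_*$.
The second, together with Proposition~\ref{prop:dich}(ii) for $\varphi=-|t|/4$, gives $\|p\|_*\le4(\theta\|q\|_*+\sigma)$.
Since $4\theta\le\frac12$, it follows that $\|p\|_*\le8(\theta+\sigma)$.
Integration by parts on the two half-lines yields
\[
 q(0)=\frac14\int_\R\e^{-|t|/2}q(t)\,dt-\frac12\int_\R\operatorname{sign}(t)\,\e^{-|t|/2}p(t)\,dt .
\]
Hence $\|q(0)\|\le\|q\|_*+2\|p\|_*\le1+24(\theta+\sigma)$.
As $y$ is integrable, we may let $\sigma\to0$ in \eqref{eq:pair} and then maximize over $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be given by \eqref{eq:scale}.
By Proposition~\ref{prop:dich}(i), it is $(1-\sqrt{2\theta})$-regular.
Since $F$ is constant on $(-\infty,0]$, we have $E^u_F(0)=\E_r(A(t_0))$, and \eqref{eq:span} gives $[U_*(t)]=E^u_F(\tau)$.

(a) Fix $\tau\ge0$.
The constant function $F_0:=F(\tau)$ is $1$-regular, and $E^u_{F_0}=\E_r(A(t))$.
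Lemma~\ref{lem:dual} with $F_1=F$ and $F_2=F_0$ gives
\begin{equation}\label{eq:Delta}
 \Delta(t)=\int_0^\infty y(s)^\top\bigl(F(\tau)-F(\tau-s)\bigr)h(s)\,ds,\qquad h(s)=\e^{-sF_0}v,
\end{equation}
with a unit vector $v\in\E_r(A(t))$ and with $y$ as in Lemma~\ref{lem:freq}.
Write $F(\tau)-F(\tau-s)=\int_0^s\dot F(\tau-u)\,du$ and substitute $s=u+w$.
Fubini's theorem applies because $y$ and $h$ decay exponentially, so
\begin{equation}\label{eq:double}
 \Delta(t)=\int_0^\infty\!\!\int_0^\infty y(u+w)^\top\dot F(\tau-u)\,h(u+w)\,dw\,du .
\end{equation}

For $f\in\{y,h\}$ and a scalar function $\psi\in L^2(0,\infty)$, define the Hankel operator
\[
 (H_f\psi)(u):=\int_0^\infty f(u+w)\psi(w)\,dw\qquad(u>0).
\]
It is the restriction to $u>0$ of the convolution of $f$ with $\psi(-\,\cdot)$, both extended by zero.
By Plancherel's theorem, its norm from $L^2(0,\infty)$ to $L^2((0,\infty);\R^n)$ is at most the supremum of the norm of the Fourier transform of $f$.
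The Fourier transform of $h$ is $(i\omega I+F_0)^{-1}v$.
Together with Lemma~\ref{lem:freq}, this gives
\begin{equation}\label{eq:hankel}
 \|H_h\|\le1,\qquad\|H_y\|\le1+24\theta .
\end{equation}

The function $h$ takes its values in an $r$-dimensional space.
Its $n$ components therefore span a subspace of $L^2(0,\infty)$ of dimension $k\le r$.
Let $\psi_1,\dots,\psi_k$ be a real orthonormal basis of this subspace.
For fixed $u$, the components of $w\mapsto h(u+w)=\e^{-uF_0}h(w)$ lie in the same subspace, so
\[
 h(u+w)=\sum_{j=1}^k(H_h\psi_j)(u)\,\psi_j(w).
\]
Inserting this into \eqref{eq:double} and using $\|\dot F\|\le\theta$ and \eqref{eq:hankel}, we obtain
\[
 \Delta(t)=\sum_{j=1}^k\int_0^\infty(H_y\psi_j)(u)^\top\dot F(\tau-u)\,(H_h\psi_j)(u)\,du\le r\theta(1+24\theta).
\]

The function $-F^\top$ has the same Lipschitz constant and the same gap as $F$, and it has $n-r$ eigenvalues in the right half-plane.
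By Proposition~\ref{prop:dich}(iii) and \eqref{eq:dist},
\[
 \Delta(t)=d\bigl(E^u_{-F^\top}(\tau),E^u_{-F_0^\top}\bigr).
\]
The same argument applied to $-F^\top$ thus gives $\Delta(t)\le(n-r)\theta(1+24\theta)$.

Finally, \eqref{eq:green} with $\beta=\frac12$ and $\beta=1$ gives $\|\e^{s/4}y\|_2\le10\sqrt N$ and $\|\e^{s/2}h\|_2\le5\sqrt N$.
Since $s\e^{-3s/4}\le4/(3\e)<\frac12$, formula \eqref{eq:Delta} yields
\[
 \Delta(t)\le\theta\int_0^\infty s\,\|y(s)\|\,\|h(s)\|\,ds\le25\theta N .
\]

(b) Put $P:=P(0)$ and $Q:=I-P$, and suppose that $[U(t_0)]\cap E^s_F(0)=\{0\}$.
This means $\det(V^\top U(t_0))\ne0$, where $V$ is an orthonormal basis of $E^s_F(0)^\perp$.
The determinant is real analytic on the connected manifold $\St(r,n)$ and equals $1$ at $V$, so the condition holds almost everywhere.
Under this condition, $Q$ maps $[U(t_0)]$ bijectively onto $E^u_F(0)$.
Let $\kappa$ be the norm of the inverse map.

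Take a unit vector $w\in E^u_F(\tau)$ and put $v:=\Phi_F(0,\tau)w$.
By \eqref{eq:green}, $\|v\|\le K\e^{-\beta\tau/2}$.
Choose $x\in[U(t_0)]$ with $Qx=v$, and let $x_\perp$ be the component of $x$ orthogonal to $E^u_F(0)$.
Then $Px=Px_\perp$ and $\|x_\perp\|\le d_0\|x\|\le d_0\kappa\|v\|$.
Therefore
\[
 \|\Phi_F(\tau,0)x-w\|=\|\Gamma(\tau,0)x_\perp\|\le K^2\kappa d_0\,\e^{-\beta\tau}.
\]
Since $\Phi_F(\tau,0)x\in[U(t)]$, the claim holds with $C=K^2\kappa d_0$.
If $d_0\le1/(2K)$, then $\|Px\|\le Kd_0\|x\|\le\frac12\|x\|$ for all $x\in[U(t_0)]$.
The intersection condition then holds, and $\kappa\le2$.
\end{proof}

Theorem~\ref{thm:main} gives a simple tuning rule: $\Delta(t)\le\delta$ for all $t\ge t_0$ as soon as
\[
 \varepsilon\le\frac{\rho^2}{L}\min\Bigl\{\frac18,\frac{\delta}{4m}\Bigr\}.
\]
For the family $A(t)=R(t)A_0R(t)^\top$ with orthogonal $R(t)$, which is used in the experiments of \cite{Ohki}, one can take a constant $\mu$ in the spectral gap.
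Then $\rho=\gap(A_0-\mu I)$ and $L=\sup_t\|\Omega A_0-A_0\Omega\|$ with $\Omega=R^\top\dot R$, and $A_0$ need not be diagonalizable.

For $\theta\le1/8$ and $d_0\le1/(36N)$, the two parts of the theorem combine into a neighborhood statement:
\begin{equation}\label{eq:tube}
 d\bigl([U(t)],\E_r(A(t))\bigr)\le4m\theta+648N^2d_0\,\e^{-\rho(t-t_0)/(2\varepsilon)} .
\end{equation}
The initial neighborhood must in general be smaller than the one in which the solution stays, and \cite[Theorem~3]{Ohki} should be read in this way too.
Indeed, for the constant matrix $A=[\,1\,]\oplus\bigl[\begin{smallmatrix}0&b\\0&-1\end{smallmatrix}\bigr]$ and any $\varepsilon$, the direction $(1,0,\delta)$ is carried to $(1,b\delta/4,\delta/4)$ in time $\varepsilon\log2$.

The Lipschitz condition can be relaxed to allow small jumps or bounded noise.

\begin{cor}\label{cor:rough}
Assume (A1) and $\|B(t)-B(s)\|\le L|t-s|+\eta$ for all $t,s\ge t_0$, where $0<\eta\le\rho/15$ and $\theta=\varepsilon L/\rho^2\le1/20$.
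Then
\[
 \Delta(t)\le\frac{10\,m\,\varepsilon L+300\,M\eta}{\rho^2}\qquad(t\ge t_0),
\]
and the conclusions of Theorem~\ref{thm:main}(b) hold with $\beta=0.35$.
\end{cor}

\begin{proof}
Define $F$ by \eqref{eq:scale}, and put $\eta':=\eta/\rho$, $T:=\eta'/\theta$ and $\tilde F(\tau):=T^{-1}\int_\tau^{\tau+T}F(s)\,ds$.
Then $\|\tilde F\|\le N$, $\|\tilde F-F\|\le\frac32\eta'\le0.1$, and $\tilde F$ is $2\theta$-Lipschitz.
The gap is at least $0.9$ on the segment from $F(\tau)$ to $\tilde F(\tau)$, so $\tilde F(\tau)$ also has $r$ eigenvalues in the right half-plane.
By Proposition~\ref{prop:dich}(i), $\tilde F$ is $0.45$-regular, and hence $F$ is $0.35$-regular.
Both functions are constant on $(-\infty,-T]$, so their spaces $E^u$ have dimension $r$.
As before, $[U_*(t)]=E^u_F(\tau)$.

Apply \eqref{eq:rough} to $F$ and $\tilde F$, and then to the constant functions $F(\tau)$ and $\tilde F(\tau)$.
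This gives
\[
 d\bigl(E^u_F(\tau),E^u_{\tilde F}(\tau)\bigr)\le240N\eta',\qquad
 d\bigl(\E_r(\tilde F(\tau)),\E_r(F(\tau))\bigr)\le42N\eta' .
\]
Theorem~\ref{thm:main}(a) applies to $\tilde F$ with $\varepsilon=1$ and initial time $-T$, with $\theta$ replaced by $2\theta/0.81\le2.5\,\theta\le1/8$.
It gives $d(E^u_{\tilde F}(\tau),\E_r(\tilde F(\tau)))\le10m\theta$.
Adding the three estimates proves the bound.
The proof of Theorem~\ref{thm:main}(b) used (A2) only through the regularity of $F$.
\end{proof}

In particular, let $A$ be bounded and uniformly continuous with $\re(\lambda_r-\lambda_{r+1})\ge c_1>0$, and let $\mu(t)$ be the middle of the gap.
Then $B$ is bounded and uniformly continuous, and (A1) holds for some $\rho>0$ by compactness.
For every $\eta>0$, the increment bound of Corollary~\ref{cor:rough} holds with some $L$.
Thus $\sup_t\Delta(t)\to0$ as $\varepsilon\to0$, without any assumption on the eigenvectors.

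The hypotheses of \cite[Theorem~3]{Ohki} also allow a diagonal $\Lambda$ that is continuous but not uniformly so.
This remaining case is covered by the classical Riccati argument \cite{Chang}.
Write $\Lambda=\Lambda_r\oplus\Lambda_\perp$ and $c_2:=\sup_t\|\Psi^{-1}\dot\Psi\|$, and represent the complex span of $\Psi^{-1}U$ as the graph of a matrix $Z$.
Then
\[
 \varepsilon\dot Z=\Lambda_\perp Z-Z\Lambda_r-\varepsilon\begin{bmatrix}-Z&I\end{bmatrix}\Psi^{-1}\dot\Psi\begin{bmatrix}I\\Z\end{bmatrix}.
\]
The upper right derivative of $\|Z\|$ is at most $-c_1\|Z\|/\varepsilon+c_2(1+\|Z\|^2)$.
Hence every ball $\|Z\|\le\delta$ with $2\varepsilon c_2/c_1<\delta\le1$ is forward invariant.

\section{Worst-Case Examples}

We now show that each term in \eqref{eq:main} has the correct order.
For $N\ge1$, let $\Delta_{\max}(\theta,n,r,N)$ be the supremum of $\sup_{t\ge t_0}\Delta(t)$ over all systems satisfying (A1) and (A2) with $\varepsilon L/\rho^2=\theta$ and $M/\rho=N$.
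Let $\Delta_{\max}(\theta,n,r,\infty)$ be the supremum over all $N$.

\begin{thm}\label{thm:lower}
Let $1\le r<n$ and $m=\min\{r,n-r\}$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for all $N\ge1$ and $0<\theta\le1/8$,
\[
 c\min\{1,m\theta,N\theta\}\le\Delta_{\max}(\theta,n,r,N)\le25\min\{1,m\theta,N\theta\}.
\]
\item[(b)] Without a prescribed norm bound,
\[
 m-2\le\liminf_{\theta\to0}\frac{\Delta_{\max}(\theta,n,r,\infty)}{\theta}\le\limsup_{\theta\to0}\frac{\Delta_{\max}(\theta,n,r,\infty)}{\theta}\le m .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}(a) and $\Delta\le1$.
For the lower bounds we take $\varepsilon=\rho=1$ and $\mu=0$.

\emph{A common construction.}
Let $k\le m$ and $\eta>0$.
Let $G\in\R^{k\times k}$ have all its eigenvalues in the open right half-plane, with $\gap(G)\ge1+\eta$.
Put $t_0:=-\eta/\theta$, $\phi(t):=\min\{\theta\max\{-t,0\},\eta\}$ for $t\in\R$, and
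\[
 A(t):=\begin{bmatrix}G&0\\ \phi(t)I_k&-G^\top\end{bmatrix}\oplus I_{r-k}\oplus(-I_{n-r-k}).
\]
Then (A1) and (A2) hold with $L=\theta$ and any $M\ge\|G\|+\eta$.
The last two summands are decoupled and contribute no error.
The matrix
\[
 X(t):=\int_0^\infty\phi(t-s)\,\e^{-sG^\top}\e^{-sG}\,ds
\]
satisfies $\dot X=\phi I-G^\top X-XG$, so its graph is transported by the linear flow of the first summand.
At $t_0$ we have $G^\top X+XG=\eta I$, so the graph of $X(t_0)$ is the dominant subspace of that summand.
At $t=0$ the dominant subspace is the graph of the zero matrix.
Hence $\Delta(0)=\|X(0)\|/(1+\|X(0)\|^2)^{1/2}$.
Since $\|X(0)\|\ge e_1^\top X(0)e_1$, we get
\begin{equation}\label{eq:J}
 \Delta(0)\ge\frac{J}{\sqrt{1+J^2}},\qquad J:=\int_0^\infty\min\{\theta s,\eta\}\,\|\e^{-sG}e_1\|^2ds .
\end{equation}

\emph{Proof of (b).}
We may assume $m\ge3$, and we take $k=m$.
The quantity
\[
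 \mathcal Q(G):=\gap(G)^2\int_0^\infty s\,\|\e^{-sG}e_1\|^2ds
\]
does not change when $G$ is multiplied by a positive number.
Scale $G$ so that $\gap(G)=1+\eta$, and let first $\theta\to0$ and then $\eta\to0$ in \eqref{eq:J}.
By monotone convergence, the lower limit in (b) is at least $\mathcal Q(G)$ for every $G\in\R^{m\times m}$ with spectrum in the open right half-plane.

For $a>0$, let $f$ be the function with Laplace transform
\[
 \hat f(z)=\frac{a^2}{z+a}\Bigl(\frac{1-z}{1+z}\Bigr)^{m-2}\frac1{z+a}.
\]
Connect minimal real realizations of the three factors in series, starting with the rightmost one.
This gives a block lower triangular matrix $G_1\in\R^{m\times m}$ with diagonal blocks of sizes $1$, $m-2$, $1$, with eigenvalues $a$ and $1$, and with $e_m^\top(zI+G_1)^{-1}e_1=\hat f(z)$.
For $g\ge1$, put $G_g:=WG_1W^{-1}$ with $W:=\operatorname{diag}(1,gI_{m-2},g^2)$.
Conjugation by $W$ multiplies the $(m,1)$ entry of a matrix by $g^2$ and every other entry by at most $g$.
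Since $|\hat f(i\omega)|\le1$,
\[
 \gap(G_g)^{-1}\le g^2+O(g)\quad(g\to\infty),\qquad\|\e^{-sG_g}e_1\|\ge g^2|f(s)| .
\]
Thus $\liminf_{g\to\infty}\mathcal Q(G_g)\ge\int_0^\infty sf(s)^2ds$.
By Parseval's identity,
\begin{align*}
 \int_0^\infty sf(s)^2ds
 &=\frac1{2\pi}\int_\R|\hat f(i\omega)|^2\re\Bigl(-\frac{\hat f'(i\omega)}{\hat f(i\omega)}\Bigr)d\omega\\
 &=\frac1{2\pi}\int_\R\frac{a^4}{(a^2+\omega^2)^2}\Bigl(\frac{2(m-2)}{1+\omega^2}+\frac{2a}{a^2+\omega^2}\Bigr)d\omega .
\end{align*}
The second term is positive, and the contribution of the first tends to $m-2$ as $a\to\infty$.
This proves (b).

\emph{Proof of (a).}
The preceding matrices have very large norms.
To control the norm, we use a damped wave on a chain of $k$ sites, which is amplified over the first few sites.
Let $S\in\R^{k\times k}$ have entries $S_{j,j+1}=1=-S_{j+1,j}$ and zeros elsewhere, and put
\[
 g_j:=\min\{2^{j-1},\sqrt k\},\qquad W:=\operatorname{diag}(g_1,\dots,g_k),\qquad G_0:=W(I+kS)W^{-1}.
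\]
All eigenvalues of $G_0$ have real part $1$.
Since $1\le g_{j+1}/g_j\le2$, we have $\|G_0\|\le1+3k$.

Let $R=R(\omega):=((1+i\omega)I+kS)^{-1}$, so that $\|R\|\le1$.
We claim that
\begin{equation}\label{eq:Rej}
 \|R(\omega)e_j\|^2\le70j^2/k\qquad(\omega\in\R,\ 1\le j\le k).
\end{equation}
Put $\vartheta_q:=q\pi/(k+1)$ and $\nu_q:=2k\cos\vartheta_q$ for $1\le q\le k$.
The matrix $kS$ has eigenvalues $i\nu_q$, and the $j$th entries of its orthonormal eigenvectors have moduli $\sqrt{2/(k+1)}\,|\sin j\vartheta_q|$.
Since $|\sin j\vartheta_q|\le j\sin\vartheta_q$,
\[
 \|Re_j\|^2\le\frac{j^2}{k}\sum_{q=1}^k\frac{2\sin\vartheta_q}{1+(\omega+\nu_q)^2}.
\]
The intervals $\mathcal I_q:=\{2k\cos\vartheta\mid|\vartheta-\vartheta_q|<\frac{\pi}{2k+2}\}$ are disjoint, and $\mathcal I_q$ has length $4k\sin\vartheta_q\sin\frac\pi{2k+2}\ge2\sin\vartheta_q$.
For $\nu\in\mathcal I_q$ we have $|\nu-\nu_q|\le\pi$, and hence $1+(\omega+\nu)^2\le22\,(1+(\omega+\nu_q)^2)$.
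The sum is therefore at most $22\int_\R(1+\nu^2)^{-1}d\nu<70$, which proves \eqref{eq:Rej}.

Write $W^{-1}=k^{-1/2}I+\sum_jb_je_je_j^\top$ with $0\le b_j\le2^{1-j}$.
Then \eqref{eq:Rej} gives
\begin{equation}\label{eq:gapG}
 \|(i\omega I+G_0)^{-1}\|\le\sqrt k\,\|RW^{-1}\|\le1+\sqrt{70}\sum_{j\ge1}j2^{1-j}=1+4\sqrt{70}<35 .
\end{equation}

Next, $u(s):=\e^{-skS}e_1$ is a unit vector for every $s\in\R$.
The Fourier transform of $\e^{-|s|}u_j(s)$ is $e_j^\top(R+R^\dagger)e_1=2(Re_j)^\dagger Re_1$.
Also $\frac1{2\pi}\int_\R\|Re_1\|^2d\omega=\int_0^\infty\e^{-2s}ds=\frac12$.
Plancherel's theorem and \eqref{eq:Rej} therefore give
\[
 \int_\R\e^{-2|s|}u_j(s)^2ds\le140j^2/k .
\]
Let $p:=\lceil\log_2\sqrt k\,\rceil$, so that $g_j=\sqrt k$ for $j>p$.
Since $\e^{-sG_0}e_1=\e^{-s}Wu(s)$,
\begin{equation}\label{eq:energy}
 \int_1^\infty\|\e^{-sG_0}e_1\|^2ds\ge k\int_1^\infty\e^{-2s}\Bigl(1-\sum_{j\le p}u_j(s)^2\Bigr)ds\ge\frac{k}{2\e^2}-140p^3\ge\frac k{20}
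\end{equation}
for all $k\ge k_0$, where $k_0$ is an absolute positive integer.

Now choose $k:=\min\{m,\lfloor N/300\rfloor\}$.
If $k\ge k_0$, use the common construction with $G=70G_0$ and $\eta=1$.
It is admissible because $\gap(G)\ge2$ by \eqref{eq:gapG} and $\|G\|+1\le300k\le N$.
By \eqref{eq:energy},
\[
 J=\frac1{70}\int_0^\infty\min\Bigl\{\frac{\theta s}{70},1\Bigr\}\|\e^{-sG_0}e_1\|^2ds\ge\frac{\theta k}{98000}.
\]
As $k\ge\min\{m,N\}/600$, the lower bound follows from \eqref{eq:J}.
If $k<k_0$, then $\min\{m,N\}\le300k_0$.
In this case the direct sum of the matrix in Proposition~\ref{prop:rot} with $I_{r-1}\oplus(-I_{n-r-1})$ gives $\Delta_{\max}\ge\theta/4\ge\theta\min\{m,N\}/(1200k_0)$.
\end{proof}

For small $\varepsilon$ there are thus two regimes.
When $m\le M/\rho$, the worst-case error has order $m\varepsilon L/\rho^2$.
When $m\ge M/\rho$, it has order $\varepsilon LM/\rho^3$.
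In particular, no bound of the form $C\varepsilon L/\rho^2$ with an absolute constant $C$ holds for all ranks.

\section{Conclusion}

Under a resolvent gap and a Lipschitz condition, and for $\varepsilon L/\rho^2\le1/8$, we determined the worst-case tracking error of the Oja flow up to absolute constants.
For given $\rho$ and $L$, the value of $\varepsilon$ needed for a prescribed accuracy can be chosen from the rank alone.
The size of the matrix, its norm and its eigenvectors do not affect this choice, although the norm enters our bound on the initial transient.
We have not identified the best threshold for $\theta$ in Theorem~\ref{thm:main}(b).
Our results concern the subspace, and their consequences for the error covariance of the low-rank Kalman--Bucy filter remain to be studied.

\appendix
\section{Proof of Proposition~\ref{prop:dich}}\label{app}

Part (i) is a localization with Gaussian windows, a standard device in wave packet analysis \cite{CF}.
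The passage from the invertibility of $D_F$ to an exponential dichotomy is classical \cite{Coppel,CL}.
We include the proofs because we need explicit constants.

(i) For constant $F$, the claim follows from Plancherel's theorem.
Let $\ell>0$ and $g(u):=(\ell/\pi)^{1/4}\e^{-\ell u^2/2}$.
Then $\int g^2=1$, $\int u^2g^2=1/(2\ell)$ and $g'=-\ell ug$.
For $x\in H^1$ and $s\in\R$, put $x_s(t):=g(t-s)x(t)$.
The constant case gives $\gamma\|x_s\|_2\le\|\dot x_s-F(s)x_s\|_2$.
Moreover,
\[
 \dot x_s(t)-F(s)x_s(t)=g(t-s)(D_Fx)(t)+\bigl[g'(t-s)I+g(t-s)(F(t)-F(s))\bigr]x(t),
\]
and the matrix in brackets has norm at most $2\ell|t-s|\,g(t-s)$.
Taking the $L^2$ norm in both $t$ and $s$, we obtain
\[
 \gamma\|x\|_2\le\|D_Fx\|_2+\sqrt{2\ell}\,\|x\|_2 .
\]
The function $-F^\dagger$ satisfies the same hypotheses.

(ii) The operator $D_F$ with domain $H^1$ is closed on $L^2$, and its adjoint is $-D_{-F^\dagger}$ with the same domain.
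Both are bounded below, so $D_F$ is bijective.
The weighted estimate follows from $\e^\varphi x\in H^1$ and $D_F(\e^\varphi x)=\e^\varphi D_Fx+\dot\varphi\,\e^\varphi x$.

(iii) Testing regularity on functions with $\|\dot x\|_2/\|x\|_2\to0$ shows that $\beta\le N$.
We may take $s=0$.
For a unit vector $v\in\R^n$, let $b(t):=\e^{-Nt}v$ for $t\ge0$ and $b(t):=0$ for $t<0$.
Put
\[
 x:=D_F^{-1}\bigl((NI+F)b\bigr),\qquad\xi:=x+b .
\]
The function $\xi$ is real and square integrable, solves $\dot\xi=F\xi$ on both half-lines, and satisfies $\xi(0+)-\xi(0-)=v$.
Hence $v\in E^s_F(0)+E^u_F(0)$.
A vector in the intersection of these spaces generates an $H^1$ solution of $D_Fx=0$ and is therefore zero.
This proves the direct sum decomposition and shows that $\xi=\Gamma(\cdot,0)v$.

Since $\beta\le N$, we have $\|\e^{\beta|t|/2}b\|_2=(2N-\beta)^{-1/2}\le N^{-1/2}\le\sqrt N/\beta$.
Apply (ii) with $\varphi=\frac\beta2\min\{|t|,T\}$ and let $T\to\infty$.
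This gives
\[
 \|\e^{\beta|t|/2}x\|_2\le\frac2\beta\cdot2N\cdot N^{-1/2}=\frac{4\sqrt N}{\beta},
\]
and the first bound in \eqref{eq:green} follows.
On each half-line, $f:=\e^{\beta|t|/2}\xi$ satisfies $\|\dot f\|\le\frac32N\|f\|$.
Hence
\[
 \|f(t)\|^2\le2\int\|f\|\,\|\dot f\|\le3N\|f\|_2^2\le\frac{75N^2}{\beta^2},
\]
which gives the second bound.

Finally, $-F^\top$ is also $\beta$-regular, and the scalar product of a solution for $F$ with a solution for $-F^\top$ is constant.
If both solutions are square integrable on the same half-line, this constant is zero.
Thus $E^u_{-F^\top}\subset(E^u_F)^\perp$ and $E^s_{-F^\top}\subset(E^s_F)^\perp$.
The dimensions on the left add up to $n$, and so do those on the right.
Both inclusions are therefore equalities. \qed

\end{document}
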